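\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal Linear Index Coding With Erroneous Side Information on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Kim and No showed that the optimal length of a scalar linear index code over $\F_q$ tolerating $\delta_s$ side information errors per receiver is a generalized minrank. In this paper, that parameter is evaluated for the random side information graph with $n$ receivers and constant edge probability $p$. If $\delta_s\geq1$ and $\delta_s\log q=o(\log n)$, it equals $(1+o(1))(2\delta_s+1)n/\log_{1/p}n$ with high probability. This exceeds the lower bound obtained by deleting side information edges by a factor of at least $(1-o(1))(2\delta_s+1)$. For vector linear codes with $t$ symbols per packet, the factor $2\delta_s+1$ in the codelength becomes $t+2\delta_s$, provided that $q\geq t+2\delta_s$ and $(t+2\delta_s)t\log q=o(\log n)$. As a consequence, for every fixed $\delta_s\geq1$ and every fixed $q=2^b\geq4$, the optimal $\F_q$-linear code is outperformed on almost all graphs by a code over the same alphabet. The converse uses a puncturing lemma which bounds the number of connected sets of an arbitrary linear code. We also show that, for every graph and $q\geq n$, the generalized minrank is at most $2\delta_s+1$ times the conventional minrank.
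\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} the index coding problem of Birk and Kol \cite{BK}, a sender shortens a broadcast by using the packets which its receivers already hold. Bar-Yossef {\em et~al.} identified the optimal scalar linear codelength with the minrank of the side information graph \cite{BBJK}. Lubetzky and Stav constructed graphs on which nonlinear codes are much shorter, and asked for the optimal codelength of a random graph \cite{LS}. For $n$ receivers and constant edge probability, Haviv and Langberg bounded the minrank from below by $\Omega(\sqrt n)$ \cite{HL}. Golovnev {\em et~al.} found its order $\Theta(n/\log n)$ over fields of polynomial size \cite{GRW}, and Alon {\em et~al.} extended this to all fields \cite{ABGMM}.

Errors in the broadcast channel were treated by Dau {\em et~al.} \cite{DSC}. Kim and No introduced the index code with side information errors (ICSIE), in which up to $\delta_s$ of the packets held by each receiver may be wrong \cite{KN}. They later related it to network coding with link errors \cite{KN2}. Ghosh and Natarajan studied a related model, where a receiver holds a noisy copy of the packets it wants \cite{GN}.

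The central result of \cite{KN} states that the optimal scalar linear codelength $N_{\rm opt}^q(\delta_s,\G)$ equals a generalized minrank $minrk_q(\delta_s,\G)$. This identity leaves open how the codelength grows with $\delta_s$. The growth is described in \cite{KN} for cliques and some other special graphs. For a general graph, a lower bound is given there by deleting $2\delta_s$ side information edges at each receiver and taking the conventional minrank of the remaining graph. For a random graph, the best lower bound known to us is $\Omega(n/\log n)$, which is inherited from \cite{GRW} and does not depend on $\delta_s$.

In this paper, we determine the growth for the random directed graph $\G_{n,p}$ with constant $p$. Our main result, Theorem \ref{thm:main}, shows that with high probability
\begin{equation}
N_{\rm opt}^q(\delta_s,\G_{n,p})=minrk_q(\delta_s,\G_{n,p})=(1+o(1))\frac{(2\delta_s+1)n}{\log_{1/p}n}
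\label{eq:intro}
\end{equation}
whenever $\delta_s\geq1$ and $\delta_s\log q=o(\log n)$. Thus each tolerated error costs as much as two complete clique covers, although a receiver holds about $pn$ packets. For fixed $q$ and arbitrary $\delta_s\geq1$, the codelength is $\Theta(\min\{n,\delta_sn/\log n\})$. The theorem also covers vector linear codes, which lie outside the minrank characterization. With $t$ symbols per packet, $2\delta_s+1$ is replaced by $t+2\delta_s$ if $q\geq t+2\delta_s$ and $(t+2\delta_s)t\log q=o(\log n)$.

Two consequences follow. First, the edge deletion bound never exceeds $(1+o(1))n/\log_{1/p}n$ in the range of (\ref{eq:intro}). Hence (\ref{eq:intro}) cannot be obtained from that bound, however precisely the conventional minrank is known. Second, the generalized minrank is typically not optimal among all codes over the same alphabet. For fixed $\delta_s\geq1$, this holds for every fixed $q=2^b\geq4$, and the gain which we prove approaches $2\delta_s+1$ as $b$ grows.

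As in \cite{GRW}, the converse compares the cost of describing a short code with the number of edges that the code requires. To obtain the factor $2\delta_s+1$, we use two further tools. One is a puncturing lemma, by which the sets of packets used for decoding are cheap to describe once the code is known. The other is a choice of these sets which balances their size against their error tolerance.

The problem is set up in Section \ref{sec:problem} and the codes are constructed in Section \ref{sec:encoding}. Section \ref{sec:bounds} contains the converse and the main theorem. Nonlinear codes and channel errors are discussed in Section \ref{sec:general}, and Section \ref{sec:conclusion} concludes the paper.

\section{Problem Formulation and Some Results}\label{sec:problem}
\subsection{Notations}

We write $Z[n]=\{1,\ldots,n\}$ as in \cite{KN}. A packet consists of $t$ symbols of the finite field $\F_q$, and a \emph{position} is an element of $Z[n]\times Z[t]$. For a set $T$ of packet indices, $T^*=T\times Z[t]$ is the set of its positions. For a set $A$ of positions, $\bar A$ is the set of packet indices occurring in $A$.

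Let $V\subseteq Z[n]$ and let $W$ be a subspace of $\F_q^{V^*}$. For $A\subseteq V^*$, we denote by $W[A]$ the subspace of vectors of $W$ whose support lies in $A$. For $T\subseteq V$, we put $W[T]=W[T^*]$.

We use summation by parts in the following form. If $\omega_1\geq\cdots\geq\omega_s\geq0$, then
\begin{equation}
\sum_{k=1}^{l}u_k\leq M\textrm{ for all }l\in Z[s]\quad\Longrightarrow\quad\sum_{k=1}^s\omega_ku_k\leq\omega_1M.
\label{eq:abel}
\end{equation}

\subsection{Problem Formulation}

The sender has $\mathbf{x}=(\mathbf{x}_1,\ldots,\mathbf{x}_n)$ with $\mathbf{x}_j\in\F_q^t$. The receiver $R_i$ wants $\mathbf{x}_i$ and holds a copy $\hat{\mathbf{x}}_j$ of $\mathbf{x}_j$ for each $j\in\X_i\subseteq Z[n]\setminus\{i\}$. The side information graph $\G$ has the directed edge $(i,j)$ exactly when $j\in\X_i$.

\begin{definition}[\cite{KN}, with packets of $t$ symbols]
A $(\delta_s,\G)$-ICSIE of codelength $N$ is a map $E:\F_q^{nt}\rightarrow\F_q^N$ such that every $R_i$ can determine $\mathbf{x}_i$ from $E(\mathbf{x})$ and its copies, whenever at most $\delta_s$ of these copies are wrong. The code is linear if $E(\mathbf{x})=\mathbf{x}G$ for a generator matrix $G\in\F_q^{nt\times N}$.
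\end{definition}

Let $N_{\rm opt}^{q,t}(\delta_s,\G)$ be the least codelength of a linear $(\delta_s,\G)$-ICSIE. We omit $t$ in the scalar case $t=1$. Then $N_{\rm opt}^q(\delta_s,\G)=minrk_q(\delta_s,\G)$ by Theorem 2 in \cite{KN}, and $N_{\rm opt}^q(0,\G)$ is the conventional minrank.

In $\G_{n,p}$, each directed edge is present independently with probability $p$. Throughout the paper, $p\in(0,1)$ is fixed, $\delta_s\geq1$, and
\begin{equation*}
h=t+2\delta_s,\qquad\lambda=\log_{1/p}n.
\end{equation*}
The parameters $q$, $t$, and $\delta_s$ may depend on $n$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\rightarrow\infty$.

\subsection{Property of Generator Matrices}

The converse uses only the following condition, which is the necessity part of Theorem 1 in \cite{KN} when $t=1$. If $G$ generates a $(\delta_s,\G)$-ICSIE, then
\begin{equation}
\mathbf{z}G=\mathbf{0}\textrm{ and }\mathbf{z}_i\neq\mathbf{0}\quad\Longrightarrow\quad|\{j\in\X_i:\mathbf{z}_j\neq\mathbf{0}\}|\geq2\delta_s+1.
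\label{eq:valid}
\end{equation}
Indeed, otherwise $R_i$ could hold copies which are within $\delta_s$ errors of both $\mathbf{z}$ and $\mathbf{0}$, and these two messages have the same codeword.

\section{Encoding and Decoding of $(\delta_s,\G)$-ICSIE}\label{sec:encoding}

We give two constructions. The first applies to every graph. The second will turn out to be asymptotically optimal for random graphs.

\subsection{Codes From a Conventional Index Code}

Let $\rho$ be the least number of rows of a matrix $H$ over $\F_q$ with $n$ columns, any $2\delta_s+1$ or fewer of which are linearly independent. We combine $H$ with a conventional index code, in the manner of the tensor product codes of Wolf \cite{Wolf}.

\begin{theorem}[Extension of Proposition 2 in \cite{KN}]\label{thm:tensor}
For every $\G$,
\begin{equation*}
N_{\rm opt}^q(\delta_s,\G)\leq\rho\,N_{\rm opt}^q(0,\G),
\end{equation*}
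with equality when $\G$ is a clique. If $q\geq n$, then $\rho\leq2\delta_s+1$.
\end{theorem}
\begin{IEEEproof}
Let $\mathbf{h}_1,\ldots,\mathbf{h}_n$ be the columns of $H$ and let $G$ generate an optimal conventional code. For each $k\in Z[\rho]$, send $(H_{k1}x_1,\ldots,H_{kn}x_n)G$. The column space of $G$ contains a vector $\mathbf{w}$ with $w_i=1$ and support in $\X_i\cup\{i\}$ \cite{BBJK}. Hence $R_i$ can compute $\sum_jw_jx_j\mathbf{h}_j$. After subtracting its copies, it has
\begin{equation*}
x_i\mathbf{h}_i+\sum_{j\in\X_i}w_j(x_j-\hat x_j)\mathbf{h}_j,
\end{equation*}
where the sum has at most $\delta_s$ nonzero terms. Two such expressions with the same value and different $x_i$ would give a dependency among at most $2\delta_s+1$ columns. Thus $x_i$ is determined.

For a clique, the conventional codelength is one and $N_{\rm opt}^q(\delta_s,\G)=\rho$ by Observation 1 in \cite{KN}. For $q\geq n$, a Vandermonde matrix gives $\rho\leq2\delta_s+1$.
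\end{IEEEproof}

\subsection{Codes From Clique Partitions}

A clique is a set of nodes in which every pair is joined in both directions. We call partitions $\mathcal{P}_1,\ldots,\mathcal{P}_L$ of $Z[n]$ into cliques \emph{edge-disjoint} if no two nodes share a clique in more than one of them.

We need the estimate underlying Bollob\'as' theorem on the chromatic number \cite{Bol}; see \cite[Ch.~7]{JLR}. For fixed $p',\epsilon\in(0,1)$, the undirected random graph with $m$ nodes and edge probability $p'$ has no clique of size $\lceil2(1-\epsilon)\log_{1/p'}m\rceil$ with probability at most $\exp(-m^{2-o(1)})$. The next lemma is a standard consequence, of the kind studied by Sudakov and Vu \cite{SV}.

\begin{lemma}\label{lem:partition}
Fix $0<\epsilon<1/2$. W.h.p., for every undirected graph $\HH$ on $Z[n]$ with chromatic number at most $n^{\epsilon/2}$, there is a partition of $Z[n]$ into at most $n/((1-2\epsilon)\lambda)$ cliques of $\G_{n,p}$, each of size at most $\lambda$ and containing no edge of $\HH$.
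\end{lemma}
\begin{IEEEproof}
Let $m=\lceil n^{1-\epsilon}\rceil$ and $k=\lceil(1-\epsilon)\log_{1/p}m\rceil$, so that $(1-\epsilon)^2\lambda\leq k\leq\lambda$ for large $n$. Apply the above estimate with $p'=p^2$ and take a union bound over at most $n^m$ sets. W.h.p., every set of $m$ nodes contains a clique of size $k$.

From each color class of $\HH$, remove cliques of size $k$ until fewer than $m$ nodes remain, and take the remaining nodes as singletons. The number of parts is at most $n/k+n^{\epsilon/2}m$, which is within the stated bound for large $n$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $\F$ be a finite field and let $\varphi$ map packets to $\F^L$ so that the images of distinct packets have Hamming distance at least $2\delta_s+1$. If $L=n^{o(1)}$, then w.h.p. the receivers of $\G_{n,p}$ can be served, in the presence of $\delta_s$ side information errors each, by sending at most $(1+o(1))Ln/\lambda$ symbols of $\F$. The code is $\F$-linear if $\varphi$ is.
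\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:partition} $L$ times, each time letting $\HH$ consist of the pairs that shared a clique in an earlier partition. Its maximum degree is at most $L\lambda=n^{o(1)}$, so the lemma applies for every fixed $\epsilon$. We obtain edge-disjoint partitions $\mathcal{P}_1,\ldots,\mathcal{P}_L$ with at most $(1+o(1))n/\lambda$ cliques each.

Write $\varphi=(\varphi_1,\ldots,\varphi_L)$. For each $l\in Z[L]$ and $Q\in\mathcal{P}_l$, send $y_{l,Q}=\sum_{j\in Q}\varphi_l(\mathbf{x}_j)$. The receiver $R_i$ proceeds as follows.
\begin{enumerate}
\item For each $l$, take the clique $Q\in\mathcal{P}_l$ containing $i$ and compute $u_l=y_{l,Q}-\sum_{j\in Q\setminus\{i\}}\varphi_l(\hat{\mathbf{x}}_j)$.
\item Output the packet whose image under $\varphi$ is nearest to $(u_1,\ldots,u_L)$.
\end{enumerate}
By edge-disjointness, a wrong copy affects at most one $u_l$. Thus $(u_1,\ldots,u_L)$ is within distance $\delta_s$ of $\varphi(\mathbf{x}_i)$, and the output is correct.
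\end{IEEEproof}

\section{Properties and Bounds for the Optimal Codelength}\label{sec:bounds}

The first three subsections derive properties of an arbitrary linear code. The randomness of the graph enters only in the last one.

\subsection{Connected Sets}

Let $W$ be a subspace of $\F_q^{V^*}$. A \emph{$W$-circuit} is a minimal set of positions $A$ with $W[A]\neq\{\mathbf{0}\}$. In that case, $W[A]$ is spanned by a single vector with support $A$. Every space $W[T]$ is spanned by vectors whose supports are $W$-circuits.

\begin{definition}
A nonempty set $T\subseteq V$ is \emph{$W$-connected} if it has no partition into nonempty sets $T_1,T_2$ with $W[T]=W[T_1]\oplus W[T_2]$. Equivalently, for every partition into nonempty sets $T_1,T_2$, some $W$-circuit in $T^*$ meets both $T_1^*$ and $T_2^*$.
\end{definition}

By repeated splitting, every nonempty $T$ has a partition into $W$-connected sets $Q_k$ with $W[T]=\bigoplus_kW[Q_k]$. We call them the \emph{$W$-components} of $T$.

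Khanna {\em et~al.} showed that a linear code has few vectors of low weight after some coordinates are removed \cite{KPS}, in analogy with Karger's bound on small cuts. Their bound depends on the dimension of the code. The following lemma counts only connected sets through a given packet, and this dependence disappears. The extremal choice of $P$ in the proof is similar to the passage to a spread link in \cite{ALWZ}.

\begin{lemma}\label{lem:puncture}
Let $0<\eta\leq1/2$ and $C_\eta=\frac4\eta\ln\frac{14}\eta$. Let $W_0\subseteq\F_q^{Z[n]^*}$ be a subspace of dimension at most $N$. There is a set $P\subseteq Z[n]$ with $|P|\leq C_\eta tN$ such that, with $V=Z[n]\setminus P$, the projection $W$ of $W_0$ onto $V^*$ has the following properties:
\begin{enumerate}
\item $\dim W[T]\leq\eta|T|$ for every $T\subseteq V$.
\item For every $j\in V$, the sum of $e^{-\eta|T|}$ over all $W$-connected sets $T$ containing $j$ is at most one.
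\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $y=e^{-\eta/4}$ and $\theta=y^{1/t}$. For a position $a$, let $v_a$ be the class of the $a$th unit vector modulo $W_0$. The linear relations among the $v_a$ are exactly the vectors of $W_0$. Write $\spn{A}$ for the span of $\{v_a:a\in A\}$, and call $A$ independent if the family $(v_a)_{a\in A}$ is linearly independent.

\emph{Choice of $P$:} Let $X$ be a random set containing each position independently with probability $\theta$. For $T\subseteq Z[n]$, put $\nu_0(T)=\dim W_0[T]=t|T|-\dim\spn{T^*}$ and
\begin{equation*}
g_0(T)=(1-\theta)^{\nu_0(T)}\Pr\big[X\setminus T^*\textrm{ is independent modulo }\spn{T^*}\big].
\end{equation*}
Among the positions outside $T^*$, choose a basis of the quotient by $\spn{T^*}$. It omits $\dim W_0-\nu_0(T)$ of these positions, and the event holds if $X$ avoids them. Hence $g_0(T)\geq(1-\theta)^N$.

Let $P$ minimize $g_0(P)e^{-\nu_0(P)/2}y^{-|P|}$. Comparison with the empty set gives $(1-\theta)^Ne^{-N/2}y^{-|P|}\leq1$. Since $1-\theta\geq\eta/(8t)$, we obtain
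\begin{equation*}
|P|\leq\frac{4N}{\eta}\ln\frac{14t}{\eta}\leq C_\eta tN.
\end{equation*}

Now pass to the quotient by $\spn{P^*}$ and keep only the positions in $V^*$. The relations among the resulting vectors are exactly the vectors of $W$. From here on, $v_a$, $\spn{\cdot}$, independence, and $X\subseteq V^*$ refer to this quotient, and $\nu$ and $g$ are defined for $W$ as above. We have $\nu(T)=\nu_0(P\cup T)-\nu_0(P)$ and $g(T)=(1-\theta)^{-\nu_0(P)}g_0(P\cup T)$. The minimality of $P$ therefore gives
\begin{equation}
g(T)\geq e^{\nu(T)/2}y^{|T|}g(\emptyset)\quad\textrm{for all }T\subseteq V,
\label{eq:minimal}
\end{equation}
where $g(\emptyset)=\Pr[X\textrm{ is independent}]>0$.

\emph{Successors:} Fix $B\subseteq V$. Call $A\subseteq(V\setminus B)^*$ a \emph{successor} of $B$ if $A$ is independent and every position of $A$ lies in the support of some vector of $W[B^*\cup A]$. The empty set is a successor.

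Given a successor $A$, put $S=B\cup\bar A$. Extend $A$ by positions of $B^*$ to a basis $J'$ of $\spn{B^*\cup A}$, and extend $J'$ to a basis $J\subseteq S^*$ of $\spn{S^*}$. Let $\mathcal{E}_A$ be the event that $X$ is independent and $X\cap S^*=J$. Since $|S^*\setminus J|=\nu(S)$,
\begin{equation*}
\Pr[\mathcal{E}_A]=\theta^{|J|}g(S)\geq y^{|S|}g(S).
\end{equation*}
On $\mathcal{E}_A$, the set $X\setminus J'$ is independent modulo $\spn{B^*\cup A}$, so $W[B^*\cup X]=W[B^*\cup A]$. Thus $A$ is the set of positions outside $B^*$ which lie in the support of some vector of $W[B^*\cup X]$. In particular, $X$ determines $A$, and the events $\mathcal{E}_A$ are disjoint. Their probabilities sum to at most $g(\emptyset)$, and (\ref{eq:minimal}) yields
\begin{equation}
\sum_{A\textrm{ successor of }B}e^{\nu(B\cup\bar A)/2}\,y^{2(|B|+|\bar A|)}\leq1.
\label{eq:transfer}
\end{equation}
The term $A=\emptyset$ gives $\nu(B)\leq\eta|B|$, which is 1).

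\emph{A random walk:} Start from $B_0=\{j\}$. Given $B_k$, select each successor $A$ of $B_k$ with probability $y^{2(|B_k|+|\bar A|)}$ and put $B_{k+1}=\bar A$. By (\ref{eq:transfer}), these probabilities sum to at most one; with the remaining probability, the walk ends without output. If $B_{k+1}=\emptyset$, stop and output $B_0\cup\cdots\cup B_k$. To prove 2), it suffices to show that each $W$-connected set $T\ni j$ is the output with probability at least $y^{4|T|}=e^{-\eta|T|}$.

We construct a run in which the $B_k$ are disjoint subsets of $T$. Put
\begin{equation*}
S_k=B_0\cup\cdots\cup B_k,\qquad\Gamma_k=\spn{S_k^*}\cap\spn{(T\setminus S_k)^*}.
\end{equation*}
We maintain the inclusion $\Gamma_k\subseteq\spn{B_k^*}$, which is trivial for $k=0$. Choose a basis of $\spn{(T\setminus S_k)^*}$ among the positions of $(T\setminus S_k)^*$. Let $A$ consist of the basis positions which occur in the expansion of some vector of $\Gamma_k$. Since $\Gamma_k\subseteq\spn{B_k^*}$, each of them occurs in a relation supported on $B_k^*\cup A$. Hence $A$ is a successor of $B_k$. With $B_{k+1}=\bar A$, we have $\Gamma_k\subseteq\spn{B_{k+1}^*}$.

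Let $\gamma\in\Gamma_{k+1}$ and write $\gamma=u+u'$ with $u\in\spn{S_k^*}$ and $u'\in\spn{B_{k+1}^*}$. Then $u=\gamma-u'$ also lies in $\spn{(T\setminus S_k)^*}$, so $u\in\Gamma_k\subseteq\spn{B_{k+1}^*}$. Thus $\gamma\in\spn{B_{k+1}^*}$, and the inclusion is maintained.

As $T$ is finite, eventually $A=\emptyset$. Then $\Gamma_k=\{0\}$, so $W[T]=W[S_k]\oplus W[T\setminus S_k]$, and connectedness forces $S_k=T$. The probability of this run is $\prod_ky^{2(|B_k|+|B_{k+1}|)}\geq y^{4|T|}$.
\end{IEEEproof}

\begin{cor}\label{cor:count}
Let $n\geq2$ and let $W$ be as in Lemma \ref{lem:puncture}. At most $e^{\eta d}n^{k+1}$ subsets of $V$ have size at most $d$ and are disjoint unions of at most $k$ $W$-connected sets.
\end{cor}
\begin{IEEEproof}
By 2) of Lemma \ref{lem:puncture}, the sum of $e^{-\eta|T|}$ over all $W$-connected sets is at most $n$. The same sum over the sets in question is thus at most $1+n+\cdots+n^k\leq n^{k+1}$, and each of its terms is at least $e^{-\eta d}$.
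\end{IEEEproof}

\subsection{Decoding Sets}\label{sub:decoding}

Let $G$ generate a $(\delta_s,\G)$-ICSIE of codelength $N$, and fix $0<\eta\leq1/2$. Apply Lemma \ref{lem:puncture} to the column space $W_0$ of $G$ to obtain $P$, $V$, and $W$. We write $\nu(T)=\dim W[T]$, and $V_i=(\X_i\cup\{i\})\cap V$ for $i\in V$.

\begin{definition}
For $i\in T\subseteq V$, the \emph{tolerance} $\kappa_i(T)$ is the least size of a set $A\subseteq(T\setminus\{i\})^*$ such that every vector of $W[T]$ vanishing on $A$ also vanishes on $\{i\}^*$.
\end{definition}

Since $W[\{i\}]=\{\mathbf{0}\}$ by Lemma \ref{lem:puncture}, the set $A=(T\setminus\{i\})^*$ always qualifies, and $\kappa_i(\{i\})=0$.

\begin{lemma}\label{lem:tolerance}
Let $i\in T'\subseteq T\subseteq V$. Then:
\begin{enumerate}
\item $0\leq\kappa_i(T)-\kappa_i(T')\leq\nu(T)-\nu(T')$.
\item $\kappa_i(T)=\kappa_i(T')$ if $W[T]=W[T']\oplus W[T\setminus T']$.
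\item $\kappa_i(V_i)\geq h$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $A$ qualifies for $T$, then $A\cap(T')^*$ qualifies for $T'$. Conversely, the projection of $W[T]$ onto $(T\setminus T')^*$ has dimension $\nu(T)-\nu(T')$. Hence there are that many positions of $(T\setminus T')^*$ such that a vector of $W[T]$ vanishing on them lies in $W[T']$. Adding them to a set which qualifies for $T'$ gives a set which qualifies for $T$. This proves 1). In case 2), a set which qualifies for $T'$ already qualifies for $T$.

For 3), let $A\subseteq(V_i\setminus\{i\})^*$ with $|A|\leq h-1$. Write $A=A_1\cup A_2$ with $|A_1|\leq2\delta_s$ and $|A_2|\leq t-1$, and put $F=V_i^*\setminus A_1$. We claim that the projection of $W[F]$ onto $\{i\}^*$ is all of $\F_q^t$. Otherwise, some nonzero $\mathbf{z}'$ supported on $\{i\}^*$ is orthogonal to $W[F]$. The space $W[F]^\perp$ is the sum of $W^\perp$ and the space of vectors vanishing on $F$. Thus some $\mathbf{z}\in W^\perp$ agrees with $\mathbf{z}'$ on $F$. Extended by zeros on $P^*$, it satisfies $\mathbf{z}G=\mathbf{0}$ and $\mathbf{z}_i\neq\mathbf{0}$, while all its nonzero packets in $\X_i$ belong to $\bar A_1$. This contradicts (\ref{eq:valid}).

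The vectors of $W[F]$ vanishing on $A_2$ form a subspace of codimension at most $t-1$. By the claim, one of them is nonzero on $\{i\}^*$, so $A$ does not qualify.
\end{IEEEproof}

Next, each receiver selects a set of packets, being willing to use $\mu$ more packets for one more unit of tolerance.

\begin{definition}
For $i\in V$ and $\mu\in\{0,1,\ldots,n\}$, the \emph{decoding set} $T_i(\mu)$ is a fixed maximizer of
\begin{equation*}
\mu\min\{\kappa_i(T),h\}-|T|
\end{equation*}
over all $T$ with $i\in T\subseteq V_i$. We put $k_i(\mu)=\min\{\kappa_i(T_i(\mu)),h\}$ and
\begin{equation*}
K(\mu)=\sum_{i\in V}k_i(\mu),\qquad D(\mu)=\sum_{i\in V}\big(|T_i(\mu)|-1\big).
\end{equation*}
For $\mu\geq1$, we put $\Delta_\mu=K(\mu)-K(\mu-1)$.
\end{definition}

\begin{lemma}\label{lem:sets}
The decoding sets satisfy:
\begin{enumerate}
\item $|T_i(\mu)|\leq\mu k_i(\mu)+1\leq\mu h+1$.
\item $K(n)=h|V|$, and $K(\mu)=0$ for $\mu<1/(2\eta)$.
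\item $D(m)\geq\sum_{\mu=1}^m\mu\Delta_\mu-hn$ for every $m\in Z[n]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Comparison with $T=\{i\}$ gives 1).

For $\mu=n$, the set $V_i$ has value at least $nh-n$ by 3) of Lemma \ref{lem:tolerance}, while a set of tolerance below $h$ has value at most $nh-n-1$. Thus $K(n)=h|V|$. If $k=k_i(\mu)\geq1$, then 1) of Lemma \ref{lem:tolerance} and 1) of Lemma \ref{lem:puncture} give
\begin{equation*}
k\leq\nu(T_i(\mu))\leq\eta(\mu k+1)\leq\eta(\mu+1)k.
\end{equation*}
Hence $\mu\geq1/\eta-1\geq1/(2\eta)$, which proves 2).

The optimality of the sets $T_i(\mu-1)$ gives $D(\mu)-D(\mu-1)\geq(\mu-1)\Delta_\mu$. Summing over $\mu\leq m$ and using $D(0)=K(0)=0$ and $K(m)\leq hn$, we obtain 3).
\end{IEEEproof}

The following lemma is the source of the factor $h$. A decoding set may have about $\mu h$ packets, but each dimension of the code can join only $\mu$ of its parts.

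\begin{lemma}\label{lem:parts}
Let $T_i(\mu)$ be partitioned into nonempty sets $Q_0,\ldots,Q_s$, and let $c=\nu(T_i(\mu))-\sum_{k=0}^s\nu(Q_k)$. Then $s\leq\mu c$. In particular, $T_i(\mu)$ is $W$-connected.
\end{lemma}
\begin{IEEEproof}
We may assume $s\geq1$. Write $\nu_k=\nu(Q_k)$ and number the parts so that $i\in Q_0$ and $\nu_1\leq\cdots\leq\nu_s$. Put $S_0=T_i(\mu)$, $S_k=S_{k-1}\setminus Q_k$, and
\begin{equation*}
c_k=\nu(S_{k-1})-\nu(S_k)-\nu_k.
\end{equation*}
The $c_k$ are nonnegative integers with sum $c$. We claim that
\begin{equation*}
\kappa_i(S_{k-1})-\kappa_i(S_k)\leq(\nu_k+1)c_k.
\end{equation*}
If $c_k=0$, this is 2) of Lemma \ref{lem:tolerance}. If $c_k\geq1$, then 1) of that lemma bounds the left side by $\nu_k+c_k\leq(\nu_k+1)c_k$.

Lemma \ref{lem:puncture} gives $\nu_k<|Q_k|$, that is, $\nu_k+1\leq|Q_k|$. Compare the maximizer $S_0$ with $S_l$. Truncation at $h$ cannot increase the nonnegative difference $\kappa_i(S_0)-\kappa_i(S_l)$, so for every $l\in Z[s]$,
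\begin{equation*}
\sum_{k=1}^l(\nu_k+1)\leq|S_0|-|S_l|\leq\mu\big(\kappa_i(S_0)-\kappa_i(S_l)\big)\leq\mu\sum_{k=1}^l(\nu_k+1)c_k.
\end{equation*}
Now (\ref{eq:abel}) with $u_k=(\nu_k+1)(1-\mu c_k)$, $\omega_k=1/(\nu_k+1)$, and $M=0$ gives $s\leq\mu c$. A partition with $s=1$ and $c=0$ is therefore impossible, which is the last assertion.
\end{IEEEproof}

\subsection{Description of the Decoding Sets}

For $m\in Z[n]$, let $\HH_m$ be the directed graph on $Z[n]$ with edges $(i,j)$ for $i\in V$ and $j\in T_i(m)\setminus\{i\}$. It is a subgraph of $\G$ with $D(m)$ edges. We express the cost of describing it by a probability distribution which does not depend on the code. Put
\begin{equation*}
\Lambda=\ln n+4ht\ln q.
\end{equation*}

\begin{lemma}\label{lem:describe}
Let $n\geq4$. There is a probability distribution $\pi$ on the directed graphs on $Z[n]$, depending only on $n,q,t,h$, and $\eta$, with the following property. For every $\G$ and every code as in Section \ref{sub:decoding}, there are nonnegative integers $r_1,\ldots,r_n$ with sum at most $N$ such that, for all $m\in Z[n]$,
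\begin{equation}
\ln\frac1{\pi(\HH_m)}\leq\Lambda\sum_{\mu=1}^m\mu r_\mu+\eta D(m)+5N\ln n+2n.
\label{eq:describe}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first build a subspace of $W$ by steps, each of which has few possible outcomes. We then define $\pi$ by guessing these steps.

\emph{The steps:} Start with $U=\{\mathbf{0}\}$. For the current subspace $U\subseteq W$ and a set of positions $A$, put $c(A)=\dim W[A]-\dim U[A]$. We run rounds $\mu=1,\ldots,n$. In round $\mu$, put $d=\mu h+1$ and perform the following steps until neither type is available.
\begin{itemize}
\item \emph{Type 1.} If some $U$-circuit $A$ with $|\bar A|\leq d$ has $c(A)>0$, choose such a circuit with $c=c(A)$ as large as possible. Replace $U$ by $U+W[A]$.
\item \emph{Type 2.} If no step of type 1 is available and $A=T_i(\mu)^*$ has $c=c(A)>0$ for some $i\in V$, replace $U$ by $U+W[A]$.
\end{itemize}
Since $U\cap W[A]=U[A]$, a step increases $\dim U$ by $c$. Let $r_\mu$ be the total increase in round $\mu$. Then $\sum_\mu r_\mu\leq\dim W\leq\min\{N,n\}$.

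Suppose that no step of type 1 is available. Then every $U$-circuit $A$ with $|\bar A|\leq d$ satisfies $W[A]=U[A]$ and is thus a $W$-circuit. Consequently, at such a moment,
\begin{equation}
\textrm{every $U$-connected set of size at most $d$ is $W$-connected.}
\label{eq:inherit}
\end{equation}

\emph{The possible outcomes of a step:} Let $U$ be the subspace just before a step. For type 1, let $\mathcal{F}$ consist of the sets $\bar{A'}$, where $A'$ is a $U$-circuit with $|\bar{A'}|\leq d$. For type 2, let $\mathcal{F}$ consist of the subsets of $V$ of size at most $d$ which are disjoint unions of at most $\mu c+1$ $U$-connected sets. In both cases, $\mathcal{F}$ is determined by $V$, $U$, $\mu$, $c$, and the type. We claim that
\begin{equation}
\bar A\in\mathcal{F}\quad\textrm{and}\quad|\mathcal{F}|\leq e^{\eta d}n^{\mu c+2}.
\label{eq:family}
\end{equation}

For type 1, membership is clear. Let $A'$ be a $U$-circuit with $|\bar{A'}|\leq d$, and let $\mathbf{u}\in U$ have support $A'$. The restrictions of $\mathbf{u}$ to the $W$-components of $\bar{A'}$ are nonzero vectors of $W[A']$ with disjoint supports. By the choice of $c$, we have $\dim W[A']\leq c+1$. Hence $\bar{A'}$ has at most $c+1\leq\mu c+1$ $W$-components, and Corollary \ref{cor:count} bounds $|\mathcal{F}|$.

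For type 2, let $Q_0,\ldots,Q_s$ be the $U$-components of $T=T_i(\mu)$. Then
\begin{equation*}
\nu(T)-\sum_k\nu(Q_k)\leq\dim W[T]-\sum_k\dim U[Q_k]=c.
\end{equation*}
Lemma \ref{lem:parts} gives $s\leq\mu c$ and Lemma \ref{lem:sets} gives $|T|\leq d$, so $T\in\mathcal{F}$. The bound on $|\mathcal{F}|$ follows from (\ref{eq:inherit}) and Corollary \ref{cor:count}.

\emph{The distribution:} Let $\pi$ be the distribution of the output of the following experiment, which uses neither $\G$ nor the code.
\begin{enumerate}
\item Choose uniformly a set $V\subseteq Z[n]$, a number $m\in Z[n]$, and a number of steps in $\{0,\ldots,n\}$. Put $U=\{\mathbf{0}\}$.
\item For each step, choose uniformly a type and numbers $\mu,c\in Z[n]$. Choose uniformly a member $T$ of the corresponding family $\mathcal{F}$, and then $c$ independent uniform vectors supported on $T^*$. Add their span to $U$. If $\mathcal{F}$ is empty, stop and output the graph without edges.
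\item For each $i\in V$, choose a $U$-connected set $T_i\ni i$ of size at most $mh+1$, with probability proportional to $e^{-\eta|T_i|}$. Output the graph with edges $(i,j)$ for $j\in T_i\setminus\{i\}$.
\end{enumerate}

We bound the probability that the experiment reproduces the actual set $V$, the first $m$ rounds, and the sets $T_i(m)$. Part 1) is correct with probability $2^{-n}/(n(n+1))$. By (\ref{eq:family}), each step is then reproduced with a conditional probability whose negative logarithm is at most
\begin{equation*}
\ln(2n^2)+\eta d+(\mu c+2)\ln n+ctd\ln q\leq c(\mu\Lambda+5\ln n).
\end{equation*}
Here we used $\eta\leq\ln q$ and $d\leq2\mu h$. These bounds sum to at most $\Lambda\sum_{\mu\leq m}\mu r_\mu+5N\ln n$.

At the end of round $m$, we have $U[T_i(m)]=W[T_i(m)]$. Thus $T_i(m)$ is $U$-connected by Lemma \ref{lem:parts}, and it is one of the choices in part 3). By (\ref{eq:inherit}) and Lemma \ref{lem:puncture}, the normalizing sum in part 3) is at most one. All the sets $T_i(m)$ are therefore chosen with probability at least $e^{-\eta(D(m)+n)}$. Since $n\ln2+\ln(n(n+1))+\eta n\leq2n$ for $n\geq4$, we obtain (\ref{eq:describe}).
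\end{IEEEproof}

\subsection{The Optimal Codelength for Random Graphs}

We can now prove the converse. It places no restriction on $q$, $t$, or $\delta_s$.

\begin{theorem}\label{thm:lower}
For all $p,\epsilon\in(0,1)$, there is a constant $C=C(p,\epsilon)$ such that, for all $n\geq C$ and all $q$, $t$, and $\delta_s$, with probability at least $1-e^{-n}$,
\begin{equation*}
N_{\rm opt}^{q,t}(\delta_s,\G_{n,p})\geq\frac{(1-\epsilon)(t+2\delta_s)\,n}{\log_{1/p}n+C(t+2\delta_s)\,t\ln q}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $0<\eta\leq1/2$ be such that $\alpha=\ln(1/p)-\eta>0$, and let $\pi$ be given by Lemma \ref{lem:describe}. Write $|\HH|$ for the number of edges of a directed graph $\HH$. The probability that $\G_{n,p}$ contains some $\HH$ with $p^{|\HH|}<e^{-n}\pi(\HH)$ is at most $\sum_{\HH}e^{-n}\pi(\HH)=e^{-n}$. We may thus assume that every subgraph $\HH$ of $\G_{n,p}$ satisfies
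\begin{equation}
|\HH|\ln\frac1p\leq n+\ln\frac1{\pi(\HH)}.
\label{eq:typical}
\end{equation}

Take any linear $(\delta_s,\G_{n,p})$-ICSIE, of codelength $N$. Applying (\ref{eq:typical}) and (\ref{eq:describe}) to $\HH_m$ gives
\begin{equation*}
\alpha D(m)\leq\Lambda\sum_{\mu=1}^m\mu r_\mu+5N\ln n+3n.
\end{equation*}
By 3) of Lemma \ref{lem:sets}, for every $m\in Z[n]$,
\begin{equation*}
\sum_{\mu=1}^m\mu(\alpha\Delta_\mu-\Lambda r_\mu)\leq M,\qquad\textrm{where }M=(\alpha+3)hn+5N\ln n.
\end{equation*}
Apply (\ref{eq:abel}) with $\omega_\mu=\min\{1/\mu,2\eta\}$. We always have $\mu\omega_\mu\leq1$. By 2) of Lemma \ref{lem:sets}, $\mu\omega_\mu=1$ whenever $\Delta_\mu\neq0$, and $\sum_\mu\Delta_\mu=h|V|$. Therefore
\begin{equation*}
\alpha h|V|-\Lambda N\leq2\eta M.
\end{equation*}
Substituting $|V|\geq n-C_\eta tN$ and the values of $\Lambda$ and $M$, we obtain
\begin{equation*}
\big(\alpha-2\eta(\alpha+3)\big)hn\leq N\big((1+10\eta)\ln n+4ht\ln q+\alpha C_\eta ht\big).
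\end{equation*}
As $\eta\rightarrow0$, the ratio $(\alpha-2\eta(\alpha+3))/(1+10\eta)$ tends to $\ln(1/p)$. Fix $\eta=\eta(p,\epsilon)$ so that it is at least $(1-\epsilon)\ln(1/p)$. Since $\ln q\geq\ln2$, the theorem follows.
\end{IEEEproof}

Combining the converse with Theorem \ref{thm:upper} gives the main result.

\begin{theorem}[Evaluation and vector extension of Theorem 2 in \cite{KN} for random graphs]\label{thm:main}
Fix $p\in(0,1)$ and let $\delta_s\geq1$. Each of the following holds w.h.p.
\begin{enumerate}
\item If $\delta_s\ln q=o(\ln n)$, then
\begin{equation*}
N_{\rm opt}^q(\delta_s,\G_{n,p})=minrk_q(\delta_s,\G_{n,p})=(1+o(1))\frac{(2\delta_s+1)n}{\log_{1/p}n}.
\end{equation*}
\item If $q\geq t+2\delta_s$ and $(t+2\delta_s)t\ln q=o(\ln n)$, then
\begin{equation*}
N_{\rm opt}^{q,t}(\delta_s,\G_{n,p})=(1+o(1))\frac{(t+2\delta_s)n}{\log_{1/p}n}.
\end{equation*}
\item If $q$ is fixed and $\delta_s$ is arbitrary, then $N_{\rm opt}^q(\delta_s,\G_{n,p})=\Theta(\min\{n,\delta_sn/\ln n\})$, with constants depending only on $p$ and $q$.
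\end{enumerate}
\end{theorem}
\begin{IEEEproof}
All the lower bounds follow from Theorem \ref{thm:lower}. For the upper bounds, use Theorem \ref{thm:upper} with $\F=\F_q$. In 1), take the repetition code of length $2\delta_s+1$. In 2), take a Reed-Solomon code of length $t+2\delta_s$ and dimension $t$. In 3), take the repetition code if $\delta_s\leq\ln n$, and send all packets uncoded otherwise.
\end{IEEEproof}

Theorem 6 in \cite{KN} states that $N_{\rm opt}^q(\delta_s,\G)\geq N_{\rm opt}^q(0,\bar\G)$, where $\bar\G$ is obtained from $\G$ by deleting any $\min\{2\delta_s,|\X_i|\}$ outgoing edges at each receiver $R_i$. We compare this with Theorem \ref{thm:main}.

\begin{cor}\label{cor:deletion}
If $\delta_s\ln q=o(\ln n)$, then w.h.p. every such graph $\bar\G$ obtained from $\G_{n,p}$ satisfies $N_{\rm opt}^q(0,\bar\G)\leq(1+o(1))n/\lambda$. Hence
\begin{equation*}
N_{\rm opt}^q(\delta_s,\G_{n,p})\geq(1-o(1))(2\delta_s+1)\max_{\bar\G}N_{\rm opt}^q(0,\bar\G).
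\end{equation*}
\end{cor}
\begin{IEEEproof}
Let $\HH$ be the undirected graph of the deleted edges. Any $s$ nodes span at most $2\delta_ss$ edges of $\HH$, so $\HH$ can be colored with $4\delta_s+1$ colors. By Lemma \ref{lem:partition}, $\bar\G$ has a partition into at most $(1+o(1))n/\lambda$ cliques, and one transmission serves each clique. The second assertion follows from Theorem \ref{thm:main}.
\end{IEEEproof}

\begin{remark}
The proofs use two facts about $\G_{n,p}$. Any $k$ given directed edges are all present with probability at most $p^k$, and the pairs joined in both directions form an undirected random graph with edge probability $p^2$. Both facts also hold for symmetric side information in which each pair is joined independently with probability $p^2$. The results therefore apply to that model without change.
\end{remark}

\section{Nonlinear Codes and Generalized Error Correcting Index Codes}\label{sec:general}

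In this section, $t=1$. We first drop linearity over $\F_q$, keeping $\F_q$ as the alphabet of both the packets and the codewords. The codes below are linear over $\F_2$, and they are nonlinear in the sense that they have no generator matrix over $\F_q$. Let $L(b,\delta_s)$ be the least length of a binary linear code of dimension $b$ and minimum distance at least $2\delta_s+1$.

\begin{cor}\label{cor:nonlinear}
Let $q=2^b$ and $\delta_sb=n^{o(1)}$. W.h.p., there is a $(\delta_s,\G_{n,p})$-ICSIE over $\F_q$ of codelength
\begin{equation*}
N'\leq(1+o(1))\frac{L(b,\delta_s)}{b}\cdot\frac n\lambda.
\end{equation*}
Moreover, the ratio $N_{\rm opt}^q(\delta_s,\G_{n,p})/N'$ is w.h.p.:
\begin{enumerate}
\item at least a constant greater than one, if $\delta_s\geq1$ and $b\geq2$ are fixed;
\item at least $(1-o(1))(2\delta_s+1)$, if $\delta_s=o(b)$ and $\delta_sb=o(\ln n)$;
\item $\Omega(\sqrt{\ln n})$, if $\delta_s=b=\lceil\sqrt{\ln n}\rceil$.
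\end{enumerate}
\end{cor}
\begin{IEEEproof}
Identify $\F_q$ with $\F_2^b$. Since $L(b,\delta_s)\leq(2\delta_s+1)b$, Theorem \ref{thm:upper} applies with $\F=\F_2$. Grouping the transmitted bits into blocks of $b$ gives the bound on $N'$.

For 1), encode two bits $u,v$ by $\delta_s+1$ copies of $u$, $\delta_s+1$ copies of $v$, and $\delta_s$ copies of $u+v$, and repeat every other bit $2\delta_s+1$ times. This shows that $L(b,\delta_s)\leq(2\delta_s+1)b-\delta_s$. The Gilbert-Varshamov bound gives $L(b,\delta_s)=(1+o(1))b$ in 2) and $L(b,\delta_s)=O(b)$ in 3). Now use Theorem \ref{thm:main} for 1) and 2). For 3), Theorem \ref{thm:lower} gives $N_{\rm opt}^q(\delta_s,\G_{n,p})=\Omega(n/\sqrt{\ln n})$.
\end{IEEEproof}

\begin{example}
Let $p=1/2$, so that all side information graphs are equally likely, and let $q=256$ and $\delta_s=1$. For almost all graphs, the optimal linear code over $\F_{256}$ has codelength $(3+o(1))n/\log_2n$. Using the shortened binary Hamming code of length $12$ and dimension $8$, we obtain codelength at most $(3/2+o(1))n/\log_2n$ over the same alphabet.
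\end{example}

Finally, suppose that up to $\delta_c$ symbols of the codeword may also be corrupted at each receiver. This is the generalized error correcting index code of \cite{KN}, whose optimal linear codelength is denoted by $N_{\rm opt}^q(\delta_s,\delta_c,\G)$.

\begin{cor}
If $\delta_s\ln q=o(\ln n)$ and $\delta_c=o(\delta_sn/\ln n)$, then w.h.p.
\begin{equation*}
N_{\rm opt}^q(\delta_s,\delta_c,\G_{n,p})=(1+o(1))\frac{(2\delta_s+1)n}{\log_{1/p}n}.
\end{equation*}
\end{cor}
\begin{IEEEproof}
Such a code is in particular an ICSIE, so Theorem \ref{thm:main} gives the lower bound. For the upper bound, we use the concatenation of \cite{DSC} and \cite{KN}. Encode the $N$ symbols of an optimal linear ICSIE by a linear code of minimum distance $2\delta_c+1$. Since $\delta_c=o(N)$, the Gilbert-Varshamov bound provides such a code of length $(1+o(1))N$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}

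For random side information graphs with constant edge probability, the generalized minrank of Kim and No was determined asymptotically when $\delta_s\geq1$ and $\delta_s\log q=o(\log n)$. In this range, majority decoding over $2\delta_s+1$ edge-disjoint clique partitions is asymptotically optimal among scalar linear codes. Under the conditions in 2) of Theorem \ref{thm:main}, the same scheme with a Reed-Solomon code is asymptotically optimal among vector linear codes. It followed that the edge deletion bound misses a factor of about $2\delta_s+1$ or more, and that codes which are not linear over $\F_q$ can be shorter on almost all graphs.

Theorem \ref{thm:lower} loses its sharp constant once $(t+2\delta_s)t\log q$ is comparable to $\log n$. In particular, we do not know whether the factor $2\delta_s+1$ of Theorem \ref{thm:tensor} is attained by random graphs when $q\geq n$. The converse also relies on linearity, and the optimal length of unrestricted codes on random graphs is not determined here.

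\end{document}
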